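# On the Trade-off between Greedy Error and Concentrability in Policy Search Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Policy Search in discounted Markov Decision Processes with effective horizon $H=1/(1-\gamma)$. Conservative Policy Iteration (CPI) and Non-Stationary Direct Policy Iteration (NSDPI) need a sampling distribution that covers one optimal policy, while the analysis of Direct Policy Iteration (DPI) needs far more coverage. In return, DPI asks less of its policy space. We show that every algorithm is subject to this trade-off. Suppose that the policy space contains a greedy policy for every mixture or concatenation of $m$ of its members, and that the sampling distribution covers excursions of $k$ steps from an optimal trajectory. Up to logarithmic factors, polynomially many samples suffice if and only if $m(k+1)\ge H$. The lower bound is information-theoretic, and allows a generative model and an arbitrary output policy. In particular, the assumption of DPI on the policy space, combined with that of CPI on the distribution, leaves a sample complexity of $2^{\Omega(H)}$. For general $m$, the complexity under single-policy coverage is $\exp(\tilde\Theta(H/m))$. The same threshold governs the number of policies that a mixture or a non-stationary policy must store.

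## 1 Introduction

Most guarantees for approximate Dynamic Programming in a discounted Markov Decision Process (MDP) have the shape
$$\text{loss}\ \lesssim\ \frac{C\,\epsilon}{(1-\gamma)^2},$$
where $\epsilon$ is the error of one iteration under a sampling distribution $\nu$, and the concentrability coefficient $C$ measures how well $\nu$ covers the relevant states (Munos, 2003; Munos and Szepesvári, 2008; Lazaric et al., 2010).

Scherrer (2013, 2014) ranked Policy Search algorithms by their coefficients. Those of DPI involve all policies. CPI (Kakade and Langford, 2002) and NSDPI, an infinite-horizon version of the algorithm of Bagnell et al. (2003), only need a coefficient $C_{\pi_*}$ attached to an optimal policy. Both of Scherrer's papers end by warning that $\epsilon$ may not mean the same thing for these algorithms, and by asking what it hides. Indeed, DPI needs its policy space $\Pi$ to contain a nearly greedy policy for each member of $\Pi$. CPI needs one for each mixture of members (see Scherrer and Geist, 2014), and NSDPI for each concatenation. Can an algorithm have the $\epsilon$ of DPI together with the $C$ of CPI?

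Existing lower bounds do not decide this. Krishnamurthy et al. (2025) prove exponential lower bounds when $\Pi$ is closed under greedy improvement but no covering distribution is supplied, and when such a distribution is supplied but $\Pi$ is arbitrary. Li (2026) extends the second result to spaces that contain an optimal policy. In each case, one of the two ingredients is withheld.

We show that the answer is no, and we determine the trade-off up to logarithmic factors. Section 3 introduces a hierarchy of greedy errors, indexed by an order $m$, and a hierarchy of coefficients, indexed by a depth $k$. Section 4 gives an algorithm that works at order $m$ with depth about $H/m$. Section 5 contains the main result: no algorithm works with a substantially smaller depth. It also proves the corresponding statement for memory. We first fix the setting.

## 2 Background

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with rewards $r:\mathcal S\to[-R_{\max},R_{\max}]$. No upper bound below depends on $|\mathcal S|$. Write $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. A stationary policy $\pi$ has kernel $P_\pi$, Bellman operator $T_\pi v=r+\gamma P_\pi v$ and value $v_\pi$. Let $Tv=\max_\pi T_\pi v$, and let $\pi_*$ be an optimal policy, with value $v_*$.

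The loss of a policy $\sigma$ is $\mu(v_*-v_\sigma)$, for a given initial distribution $\mu$. We write $d_{\pi_*,\mu}=(1-\gamma)\mu(I-\gamma P_{\pi_*})^{-1}$.

Let $\Pi$ be a set of deterministic stationary policies. An approximate greedy operator $\mathcal G(\nu,v)$ returns some $\pi\in\Pi$, and its error is $\nu(Tv-T_\pi v)$.

When we count samples, an *algorithm* knows everything except $P$. It may adaptively draw transitions from $P(\cdot|s,a)$ at any pairs $(s,a)$, and its computation is unrestricted. It returns a policy, which is then run without the simulator. This policy may be randomized, history-dependent and unrelated to $\Pi$.

## 3 Two Hierarchies

We start with the term $\epsilon$.

**Definition 1.** A *schedule of order $m$* consists of members $\pi_1,\dots,\pi_m\in\Pi$ and a random sequence $i_0,i_1,\ldots\in\{1,\dots,m\}$, drawn in advance. It plays $\pi_{i_t}$ at time $t$. It is *sequential* if the sequence is always nondecreasing. Let
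$$\mathcal E_m=\sup_{\sigma\text{ of order }m}\ \min_{\pi\in\Pi}\ \nu(Tv_\sigma-T_\pi v_\sigma),$$
and let $\mathcal E_m^{\rm seq}\le\mathcal E_m$ be the same supremum over sequential schedules.

The space $\Pi$ is *closed at order $m$* if every schedule $\sigma$ of order $m$ admits $\pi\in\Pi$ with $T_\pi v_\sigma=Tv_\sigma$ at all states. It is *sequentially closed* at order $m$ if this holds for sequential schedules.

**Remark 1.** $\mathcal E_1$ is the inherent greedy error that Lazaric et al. (2010) use for DPI. After $j$ iterations, CPI evaluates a schedule of order $j+1$ with i.i.d. indices. NSDPI, initialized with the value of a member of $\Pi$, evaluates a sequential schedule of order $j+1$. The $m$-periodic policies of Scherrer and Lesner (2012) have order $m$. These distinctions vanish in finite-horizon analyses that treat $\Pi$ as a product over time steps, since concatenations then belong to $\Pi$.

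We now turn to the term $C$.

**Definition 2.** For $k\ge0$, let $C_{[k]}\in[1,\infty]$ be the smallest coefficient such that
$$\gamma^j\,d_{\pi_*,\mu}P_{\pi_1}\cdots P_{\pi_j}\le C_{[k]}\,\nu\qquad\text{for all }0\le j\le k\text{ and }\pi_1,\dots,\pi_j\in\Pi .$$

**Remark 2.** These coefficients interpolate between two of those compared by Scherrer (2013):
$$C_{\pi_*}=C_{[0]}\le C_{[1]}\le\dots\le C^{(1)}.$$
Here $C^{(1)}=(1-\gamma)\sum_i\gamma^ic(i)$, where $c(i)$ is the smallest constant with $\mu P_{\pi_1}\cdots P_{\pi_i}\le c(i)\nu$ for all policies. The last inequality holds because the measure in Definition 2 is at most $(1-\gamma)\sum_i\gamma^{i+j}c(i+j)\nu$.

## 4 Nested Direct Policy Iteration (NDPI)

Fix $\kappa\in[0,1]$. For a policy $\pi$ and a schedule $\sigma$, let $\pi\rhd\sigma$ start by playing $\pi$ and, after each step, hand over to $\sigma$ with probability $1-\kappa$. NDPI prepends policies in this way, and finds each of them by DPI.

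> **Algorithm 1 (NDPI).** Input: $\nu$, $\pi_0\in\Pi$, $\kappa$, integers $J,K$. Set $\sigma_0=\pi_0$.
>
> For $j=1,\dots,2J$:
> 1. Set $\pi_{j,0}=\pi_0$.
> 2. For $i=1,\dots,2K$, set $\pi_{j,i}\leftarrow\mathcal G\big(\nu,\ \kappa\,v_{\pi_{j,i-1}\rhd\sigma_{j-1}}+(1-\kappa)v_{\sigma_{j-1}}\big)$.
> 3. Draw $i$ uniformly in $\{K+1,\dots,2K\}$ and set $\sigma_j=\pi_{j,i}\rhd\sigma_{j-1}$.
>
> Return $\sigma_j$, with $j$ uniform in $\{J+1,\dots,2J\}$.

The outer loop is the $\kappa$-PSDP scheme of Efroni et al. (2018). They assume an oracle for the inner problem, and mention approximate Policy Iteration as a possible implementation. Selecting a random iterate is a standard device. What we need here is an analysis in terms of order and depth.

For $\delta\in(0,1)$, write $L_1=\ln(24H^2/\delta)$, $L_2=\ln(4/\delta)$ and $\Lambda=L_1L_2$.

**Theorem 1.** *Suppose that $m(k+1)\ge5H\Lambda$. For suitable $\kappa,J,K$, NDPI makes at most $16H\Lambda$ calls to $\mathcal G$, all on values of sequential schedules of order $m$, and returns such a schedule $\sigma$. If each call has expected error at most $\epsilon$, then*
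$$\mathbb E\,\mu(v_*-v_\sigma)\le4H(k+1)\,C_{[k]}\,\epsilon+\delta V_{\max}.$$

*Proof.* See Appendix A. ∎

For $k=0$, the first term is $4C_{\pi_*}\epsilon/(1-\gamma)$. For $m=1$ and the smallest admissible $k$, it is $\tilde O(C^{(1)}\epsilon/(1-\gamma)^2)$, as for DPI. With $\mathcal G$ implemented by rollouts, $\epsilon$ can be taken arbitrarily close to $\mathcal E_m^{\rm seq}$. This gives the following consequence, also proved in Appendix A.

**Corollary 1.** *Let $\Pi$ be sequentially closed at order $m$, let $k\ge0$, and put $h=\max\{0,\lceil5H\Lambda/m\rceil-k-1\}$. Expected loss at most $2\delta V_{\max}$ is attained with*
$$|\mathcal A|^{2h}\cdot\mathrm{poly}\big(H,|\mathcal A|,C_{[k]},\log|\Pi|,1/\delta\big)$$
*transitions. In particular, this number is polynomial when $m(k+1)\ge5H\Lambda$.*

## 5 Lower Bounds for All Algorithms

We now show that the condition on $m(k+1)$ is necessary.

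**Theorem 2.** *Let $m\ge1$, $k\ge0$ and $n\ge4$ be integers, and consider one of the following cases.*

| Case | Property of $\Pi$ | $N$ | Number of actions |
|---|---|---|---|
| (i) | sequentially closed at order $m$, contains $\pi_*$ | $(m+1)(2n+k+1)+n$ | $2m+4$ |
| (ii) | closed at order $m$, contains $\pi_*$ | $(mn+2)(n+k+1)+n$ | $2+2(m+1)N$ |
| (iii), for $k=0$ | closed at order $m$ | $(m+2)n+2$ | $2+2(m+1)N$ |

*There is a family of MDPs sharing $\mathcal S,\mathcal A,r,\gamma,\mu,\nu$ and $\Pi$, with $|\Pi|\le(m+2)2^n$, such that:*

1. *In each MDP, $\Pi$ has the stated property, $C_{\pi_*}\le8$ and $C_{[k]}\le2m+8$.*
2. *Every algorithm that draws at most $2^{n-4}-N$ transitions has expected loss at least $\gamma^NV_{\max}/4$ in one of them.*

*Proof.* See Appendix B. ∎

The MDPs consist of successive stages. The optimal policy crosses each stage with a secret $n$-bit key, along states that reveal almost nothing about it. Any stage can also be skipped, which makes the greedy step easy to represent. However, a member of $\Pi$ that skips with a wrong key is eventually caught, unless another member takes over. With enough stages, $m$ members are too few.

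Skipping the very first stage is different: it leads to a lottery worth one half without the key. For schedules of order $m$ this is still greedy, because they would fail later anyway. An algorithm can cross the later stages by using more policies, but to improve on the lottery it must find the key.

If $N\le H$, then $\gamma^N\ge1/4$. Case (i) with $m=1$, $k=\lfloor H/4\rfloor-1$ and $n=\lfloor H/10\rfloor$ therefore answers the question of the introduction.

**Corollary 2.** *For $H\ge40$, there are problems with six actions, $\log|\Pi|=O(H)$, $\pi_*\in\Pi$, zero inherent greedy error and $C_{\pi_*}\le8$, on which expected loss below $V_{\max}/16$ requires more than $2^{\lfloor H/10\rfloor-4}-H$ transitions. These problems even satisfy $C_{[\lfloor H/4\rfloor-1]}\le10$.*

To state the general picture, fix either notion of closure. Let $Q(m,k)$ be the minimax number of transitions needed for expected loss $V_{\max}/20$, over problems that are closed at order $m$ and satisfy $|\mathcal A|,\log|\Pi|,C_{[k]}\le H^3$.

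**Corollary 3.** *There is an absolute constant $c$ such that, for $H\ge40$:*

*(a) If $m(k+1)\ge cH\log H$, then $Q(m,k)\le H^{c}$.*

*(b) Always, $\log_2(Q(m,k)+H)\ge\sqrt{H/(7m(k+1))}-5$. Hence $Q(m,k)$ is superpolynomial when $m(k+1)=o(H/\log^2H)$.*

*(c) If $k=0$, or if closure is sequential and $m(k+1)\le H/4$, then*
$$\frac{H}{10m}-5\ \le\ \log_2(Q(m,k)+H)\ \le\ c\Big(\frac Hm\log^2H+\log H\Big).$$

*Proof.* The upper bounds follow from Corollary 1 with $\delta=1/40$. In the three cases of Theorem 2, $N$ is at most $2m(k+1)+5mn$, $7mn^2(k+1)$ and $5mn$ respectively. For (b), use case (ii) with $n=\lfloor\sqrt{H/(7m(k+1))}\rfloor$. For (c), use case (iii) or (i) with $n=\lfloor H/(10m)\rfloor$. Each choice gives $N\le H$, and the claims are trivial when $n<4$. ∎

**Remark 3.** Appendix C proves two complements to Theorem 2.

(i) The theorem still holds if the algorithm also receives a space $\mathcal F$ of value functions with $v_*\in\mathcal F$, $T\mathcal F\subseteq\mathcal F$ and $\log_2|\mathcal F|\le n^2$. So zero inherent Bellman error, the assumption behind Approximate Value Iteration, cannot be paired with $C_{\pi_*}$ either. Liu et al. (2026) give a related negative result for offline data.

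(ii) The optimal trajectory distribution can be made unique, at the price of an arbitrarily small greedy error and a factor 2 in the coefficients.

Scherrer (2014) observed that CPI and NSDPI pay for their coefficient by storing many policies. This cost is also necessary for schedules, even when $\Pi$ is closed at a much higher order.

**Theorem 3.** *Let $m'\ge m\ge1$, $k\ge0$, $n\ge4$ and $N=(mn+1)(n+k+1)+n$. There is a family of MDPs in which $\Pi$ is closed at order $m'$ and contains $\pi_*$, with*
$$|\mathcal A|=2+2(m'+1)N,\qquad|\Pi|\le(m'+2)2^n,\qquad C_{[k]}\le2m'+8,$$
*for which conclusion 2 of Theorem 2 holds for every algorithm that returns a schedule of order $m$.*

*Proof.* See Appendix C. ∎

Take $m'=\lceil5H\Lambda\rceil$, and $n$ as in Corollary 3(b). NDPI solves these problems with polynomially many transitions. Returning a good schedule of order $m$ takes superpolynomially many when $m(k+1)=o(H/\log^2H)$.

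## 6 Discussion, Conclusion and Future Work

Figure 1 collects the results. Its last four rows are, to our knowledge, new.

| Order of closure | Bounded coefficient | Number of samples | Reference |
|---|---|---|---|
| $1$ (DPI) | $C^{(1)}$ | polynomial | Lazaric et al. (2010); Scherrer (2013) |
| unbounded (CPI, NSDPI) | $C_{\pi_*}$ | polynomial | Kakade and Langford (2002); Scherrer (2013) |
| $1$ | $C_{[k]}$, $k+1\le H/4$ | $2^{\Omega(H)}$ | Corollary 2 |
| $m\le H$ | $C_{\pi_*}$ | $\exp(\tilde\Theta(H/m))$ | Corollary 3(c) |
| $m$ | $C_{[k]}$, $m(k+1)\ge cH\log H$ | polynomial | Corollary 3(a) |
| $m$ | $C_{[k]}$, $m(k+1)=o(H/\log^2H)$ | superpolynomial | Corollary 3(b) |

*Figure 1: Sample complexity under each pair of assumptions.*

The coefficient that an algorithm can attain is determined by what it assumes of its policy space. DPI and NSDPI lie at the two ends of the curve $m(k+1)\approx H$, and neither end can be improved by more than logarithmic factors. The large coefficient of DPI is therefore not a defect of its aggressive updates. Under its assumption on $\Pi$, no choice of stepsize, sampling scheme or output policy avoids the need for coverage at depth of order $H$.

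Some questions remain. For non-sequential closure with $k>0$, or with $\pi_*\in\Pi$, we locate the threshold, but the upper and lower exponents below it do not match. Our constructions use more actions as $m$ grows. Finally, schedules select their members independently of the trajectory, so Theorem 3 does not cover state-dependent combinations such as votes.

## Appendix A: Proof of Theorem 1 and Corollary 1

**Parameters.** Set
$$\ell=\min\{H,\max\{1,(k+1)/L_1\}\},\qquad\beta=1-1/\ell,\qquad\kappa=\beta/\gamma,$$
and $K=\lceil\ell L_1\rceil$, $J=\lceil HL_2/\ell\rceil$. The number of calls is $4JK\le16H\Lambda$. Either $\beta=0$ or $\ell\le(k+1)/L_1$, so $\beta^{k+1}\le e^{-L_1}$.

If $\ell=H$, then $\kappa=1$ and all schedules involved have order 1. Otherwise $\ell\ge(k+1)/L_1$, and they are sequential of order
$$2J+1\le5HL_2/\ell\le5H\Lambda/(k+1)\le m .$$
This includes the arguments of $\mathcal G$, whose first member is omitted with probability $1-\kappa$.

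**Inner loop.** Fix $j$ and drop it from the notation. Write $P_*=P_{\pi_*}$ and $v=v_{\sigma_{j-1}}$. Let $u_i$ and $u_*$ be the values of $\pi_i\rhd\sigma_{j-1}$ and $\pi_*\rhd\sigma_{j-1}$. With $w_i=\kappa u_i+(1-\kappa)v$, we have $u_i=T_{\pi_i}w_i$. Define the nonnegative functions
$$e_i=Tw_{i-1}-T_{\pi_i}w_{i-1},\qquad z_i=(I-\beta P_{\pi_i})^{-1}e_i .$$
From $u_i=T_{\pi_i}w_{i-1}+\beta P_{\pi_i}(u_i-u_{i-1})$ we get
$$u_i-u_{i-1}=(I-\beta P_{\pi_i})^{-1}(Tw_{i-1}-u_{i-1})-z_i\ \ge\ Tw_{i-1}-u_{i-1}-z_i,$$
because $Tw_{i-1}\ge u_{i-1}$. Moreover $Tw_{i-1}\ge T_{\pi_*}w_{i-1}=u_*-\beta P_*(u_*-u_{i-1})$. Hence
$$u_*-u_i\le\beta P_*(u_*-u_{i-1})+z_i .$$
Unrolling and averaging gives
$$\frac1K\sum_{i=K+1}^{2K}(u_*-u_i)\le\frac1K(I-\beta P_*)^{-1}\sum_{i=1}^{2K}z_i+2\beta^KV_{\max}.\tag{1}$$

**Outer loop.** We have $v_*-u_*=\Gamma(v_*-v)$, where $\Gamma=(\gamma-\beta)(I-\beta P_*)^{-1}P_*$. This matrix is nonnegative, its rows sum to $\xi=1-\ell/H$, and
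$$(I-\Gamma)^{-1}(I-\beta P_*)^{-1}=(I-\gamma P_*)^{-1}.$$
Thus $\mathbb E[v_*-v_{\sigma_j}]$ is at most $\Gamma\,\mathbb E[v_*-v_{\sigma_{j-1}}]$ plus the expected right-hand side of (1). Unroll, average over $J<j\le2J$ and multiply by $\mu$:
$$\mathbb E\,\mu(v_*-v_\sigma)\le\frac H{JK}\sum_{j=1}^{2J}\sum_{i=1}^{2K}\mathbb E[d_{\pi_*,\mu}z_{j,i}]+(4H\beta^K+2\xi^J)V_{\max}.$$
Expand $z_{j,i}$ as a series. Using Definition 2 for the first $k+1$ terms, and $e_{j,i}\le2V_{\max}$ for the others,
$$\mathbb E[d_{\pi_*,\mu}z_{j,i}]\le(k+1)C_{[k]}\epsilon+2\ell\beta^{k+1}V_{\max}.$$
The expected loss is therefore at most $4H(k+1)C_{[k]}\epsilon+(12H^2e^{-L_1}+2e^{-L_2})V_{\max}$. The last term equals $\delta V_{\max}$. ∎

**Proof of Corollary 1.** Implement $\mathcal G$ as follows. Draw $B$ states, run one rollout of $\lceil H\ln B\rceil$ transitions for each state and action, and maximize the empirical return over $\Pi$. Truncation biases each return by at most $V_{\max}/B$. By Hoeffding's maximal inequality, the expected error is at most
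$$\mathcal E_m^{\rm seq}+V_{\max}\big(\sqrt{2\ln|\Pi|/B}+2/B\big).$$
Under closure, the first term vanishes for every sampling distribution.

Let $P_U$ be the kernel of the uniform policy, and $\nu'=\frac1{h+1}\sum_{i=0}^h\nu P_U^i$. A sample from $\nu'$ costs at most $h$ transitions. Since $P_\pi\le|\mathcal A|P_U$, the coefficient of $\nu'$ at depth $\lceil5H\Lambda/m\rceil-1\le k+h$ is at most $(h+1)|\mathcal A|^hC_{[k]}$. Apply Theorem 1 at that depth with $\nu'$, and choose $B$ so that the first term of the bound is at most $\delta V_{\max}$. ∎

## Appendix B: Proof of Theorem 2

Hiding the optimal trajectory inside a large random state space follows the spirit of Foster et al. (2022), Krishnamurthy et al. (2025) and Li (2026). The notebook of B.2 borrows from dynamic traitor tracing (Fiat and Tassa, 2001).

### B.1 Construction in case (i)

Let $X$ be a set of $M=16^n$ *tokens*, and $X^+$ a fixed subset of size $M/4$. An MDP is specified by a *key* $\theta\in\{0,1\}^n$ and permutations $\rho_{i,x}$ of $X$, for $1\le i\le n$ and $x\in\{0,1\}$. For a binary word $u$ of length $j\le n$, write $\rho_u=\rho_{j,u_j}\circ\dots\circ\rho_{1,u_1}$. The family consists of the pairs $(\theta,\rho)$ such that
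$$\big|\rho_u\rho_\theta^{-1}(X^+)\cap X^+\big|\le|X^+|/2\qquad\text{for all }u\in\{0,1\}^n\setminus\{\theta\}.\tag{2}$$

An action is a pair of a bit and a *message*. The message is either silence or a *flag* $b\in\{0,\dots,m\}$. The process starts in a fixed state, on which $\mu$ is concentrated. At time $N$ it is absorbed in WIN or LOSE. The reward is $R_{\max}$ at WIN and zero elsewhere.

Time is divided into stages $0,\dots,S$, with $S=m$, followed by $n$ *final* steps. A stage consists of one *draw* step, $n$ *walk* steps, $k$ *idle* steps and $n$ *exam* steps, in this order. Each group of $n$ walk, exam or final steps is a *window*. The bits played in a window *spell* a word.

A state records the time, one of three *lanes*, and only the data that the rules below require. Actions have no effect beyond these rules. On a change of lane, all such data are erased.

**Main lane.** The process starts here. If it is still here after the final window, it wins. To *fall* is to move to the recovery lane.

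- The draw step produces a token uniform in $\rho_\theta^{-1}(X^+)$.
- At the $i$-th walk step, a silent action with bit $x$ applies $\rho_{i,x}$ to the token. After $n$ silent walk steps the token is discarded, and the process falls unless that token is in $X^+$.
- The first non-silent action of a walk window is a *skip*. It discards the token, and the rest of the window is ignored. In stage 0, a skip moves to the exit lane. In a later stage it opens a *file* $(b,w)$, where $b$ is the flag sent and $w$ is the empty word.
- At an exam step, an open file $(b,w)$ becomes $(b,wx)$ under the action $(x,b)$, and is erased under any other message. When its word reaches length $n$, the file is erased, and the process falls unless that word is $\theta$.

**Recovery lane.** The process wins if and only if the final window spells $\theta$.

**Exit lane.** A *success* occurs when $\theta$ is spelled in the final window or in the walk window of a stage other than 0. The process wins surely after a success, and otherwise with probability $1/2$.

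**Policies.** A policy with key $u\in\{0,1\}^n$ plays the bit $u_i$ at the $i$-th step of every window, and the bit 0 outside windows. The *silent* policy $\pi_u$ is always silent. The *flagged* policy $\pi_{b,u}$ sends $b$, except that it is silent when the word of an open file is not a prefix of $u$. The space $\Pi$ consists of all these policies. None of them looks at the token.

### B.2 Changes in cases (ii) and (iii)

In case (ii), take $S=mn+1$ and remove the exam steps. Replace the file by a *notebook*, initially empty and kept from stage to stage. It is a set of words $bw$, each a flag followed by fewer than $n$ bits, closed under nonempty prefixes. At time $t$ it has at most $t$ words.

The *frontier* of a flag $b$ consists of the words $bw$, with $|w|\le n$, that lie outside the notebook and have all their shorter nonempty prefixes inside. Before time $N$ it has at most $N$ words.

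A non-silent message is now a pair $(b,j)$ with $1\le j\le N$. It designates the $j$-th word $bw$ of that frontier, in lexicographic order. *Writing* the message adds $bw$ to the notebook if $|w|<n$. If $|w|=n$, it leaves the notebook unchanged and *submits* $w$. If there is no $j$-th word, writing does nothing.

- In the main lane, the message of each skip after stage 0 is written. Submitting a word other than $\theta$ causes a fall.
- In the exit lane, every non-silent message at a walk step after stage 0 is written. Submitting $\theta$ is an additional way to succeed.

The policy $\pi_{b,u}$ designates the shortest nonempty prefix of $bu$ that is missing from the notebook. In the exit lane it uses the word $0u$ instead of $bu$. In the recovery lane it is silent.

Case (iii) is case (ii) with $k=0$ and two changes. Each stage after stage 0 is a single step, with no token and no window, at which any non-silent message is written in the main and exit lanes. Also, the silent policies are removed from $\Pi$.

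The values of $N$, $|\mathcal A|$ and $|\Pi|$ are as stated in all three cases.

### B.3 Optimality and coverage

We take $\pi_*=\pi_\theta$. It wins surely from every state at a time $t\le N-n$, since it spells $\theta$ in the final window. Inside that window, playing the bits of $\theta$ is optimal. So $\pi_\theta$ is optimal at every state.

Call a state *nominal* if it is in the main lane, has no file or an empty notebook, and holds a token whenever the current step is a walk step. From $\mu$, the policy $\pi_\theta$ visits only nominal states and then WIN.

Now follow $\pi_\theta$ for any number of steps, and then members of $\Pi$ for at most $k$ steps. The nominal states can be left only by a skip or a fall at a walk step, and the next $k$ actions are then ignored. So at each time, at most $m+4$ other states can be reached:

- a main-lane state without token whose memory is empty or holds a single flag;
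- the recovery-lane or exit-lane state with nothing recorded.

For $t<N$, let $\nu_t$ put half its mass uniformly on the nominal states of time $t$, and half uniformly on these other states. If there are none, all its mass goes to the nominal states. For $t\ge N$, let $\nu_t$ be the point mass at WIN. Set $\nu=(1-\gamma)\sum_t\gamma^t\nu_t$. It does not depend on $(\theta,\rho)$.

The members ignore the token. Hence a token, when present, is uniform on a set of size $M/4$. For $j\le\min\{k,t\}$, the law $\mu P_{\pi_*}^{t-j}P_{\pi_1}\cdots P_{\pi_j}$ is therefore at most $8\nu_t$ on nominal states, and at most $(2m+8)\nu_t$ everywhere. Multiplying by $(1-\gamma)\gamma^t$ and summing over $t\ge j$ gives $C_{\pi_*}\le8$ and $C_{[k]}\le2m+8$.

### B.4 Closure

Fix $m$ members of $\Pi$. There is a flag $b$ that none of them has. We show that $g=\pi_{b,\theta}$ is greedy for every schedule on these members, assumed sequential in case (i).

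The value of a schedule is an average over deterministic index sequences, so it suffices to treat each such sequence. Fix a state $s$ at a time $t<N$, and an assignment of members to the times $t+1,\dots,N-1$. In case (i) it has at most $m-1$ switches. We must show that $g(s)$ maximizes the probability of winning.

The bits played after time $t$ depend only on the assignment. If $t$ precedes the final window, let $\phi\in\{0,1\}$ indicate whether that window spells $\theta$.

**Recovery and exit lanes.** Playing the current bit of $\theta$ is best for spelling $\theta$ in the current window, and does not affect later windows.

In cases (ii) and (iii) we must also consider the message in the exit lane. Let $\lambda\le n$ be the number of prefixes of $0\theta$ in the notebook, and put $\lambda=n+1$ once $\theta$ has been submitted. At a writing step, a flagged member with key $u$ increases $\lambda\le n$ by one exactly when $u$ and $\theta$ share their first $\lambda$ bits. This update is nondecreasing in $\lambda$, so a larger $\lambda$ never hurts. No message increases $\lambda$ by more than one, and that of $g$ does increase it. Thus $g(s)$ is best for both ways of succeeding.

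**Main lane after stage 0.** Actions in the final window have no effect. Before it, the probability of winning is $1-(1-\phi)\Pr(\text{fall})$. We show that $g(s)$ minimizes the probability of a fall.

In case (i), the action matters only when a token is present, or at an exam step with an open file.

- With a token, $g$ opens a file with flag $b$. The member that plays the first exam step erases it.
- At an exam step, $g$ either erases the file, or extends a prefix of $\theta$ under the flag $b$. In the latter case, either the word is complete and correct, or the next member erases the file.

So $g(s)$ surely leads to the end of the stage in the main lane. There is only one such state. Every other action leads to that state or to a fall.

In cases (ii) and (iii), consider a state at which the action matters. The action $g(s)$ causes no fall, and ends the stage with the notebook unchanged on all flags other than $b$. Any other action leads to a fall, or ends the stage with a notebook at least as large on those flags.

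Couple the later draws. In each later stage, the assignment alone determines which member writes, or which word is walked if none does. Writing preserves the inclusion between the two notebooks, because the shortest prefix missing from the smaller one is either already in the larger one or also its shortest missing prefix. For the same reason, a member that submits with the smaller notebook also submits with the larger one. Hence a fall after $g(s)$ implies a fall after the other action.

**Main lane in stage 0.** Only the walk steps matter. Let $p_E$, $p_M$ and $p_R$ be the probabilities of winning from the start of stage 1, with nothing recorded, in the exit, main and recovery lanes. The action $g(s)$ yields $p_E$, and every action yields one of these three numbers.

If $p_E=1$ we are done. Otherwise $p_E=1/2$ and the assignment produces no success in the exit lane. In particular $p_R=\phi=0$, and a fall is fatal. It remains to show that $p_M\le1/2$.

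In case (i), one of the stages $1,\dots,m$ is played by a single member. Its key is not $\theta$, or there would be a success. If the member is silent, it falls with probability at least $1/2$ by (2). If it is flagged, it opens a file, completes its wrong key during the exam, and falls.

In cases (ii) and (iii), suppose first that the walk window of some stage after stage 0 is played by silent members only. The word spelled there is not $\theta$, and (2) applies.

Otherwise, each of the $mn+1$ stages has a first flagged member, which writes. Some member has this role $n+1$ times. Its word has only $n$ proper nonempty prefixes, so it submits its key unless the process has already fallen. That key is not $\theta$, since the same $n+1$ steps would give a success in the exit lane. So the process falls. This proves closure.

### B.5 The number of samples

Put $q=2^{n-4}$. Treat the $N$ steps of one run of the returned policy as $N$ further queries, so that there are at most $q$ queries in all. Let $\mathsf L$ be the event that this run ends in LOSE. Draw $\theta$ and the permutations independently and uniformly, ignoring (2) for now, and call the resulting law $\mathbb P$.

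An *edge* is a pair of one of the permutations $\rho_{i,x}$ and a token. A silent query at a walk step with a token reveals the endpoint of one edge. The *transcript* consists of the random seed of the algorithm and of its policy, all the answers, and also the endpoints revealed at last walk steps.

Define a null law $\mathbb P_0$ by two changes to the simulator. Draws are uniform on $X$, and every comparison of a word with $\theta$ has the outcome "different". Under $\mathbb P_0$, the key is independent of everything else. Let $y_1,\dots,y_d$ be the drawn tokens, viewed as the beginning of an i.i.d. sequence $y_1,\dots,y_q$ independent of the permutations.

The *last edge* of a token $y$ along $u\in\{0,1\}^n$ is $(\rho_{n,u_n},\rho_{u_1\cdots u_{n-1}}(y))$. Let $W$ consist of the words compared with $\theta$, and of the words $u$ along which the last edge of some $y_l$, $l\le d$, is revealed.

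**Step 1: the run often loses under $\mathbb P_0$.** The first token of the run is uniform, and independent of the permutations and of the earlier queries. So the probability that one of its $2^n$ last edges was revealed earlier is at most $q2^n/M$.

In stage 0 the run either skips or takes a last edge. After a skip, it loses with probability $1/2$. Given the transcript so far, an unrevealed edge ends in $X^+$ with probability at most $(M/4)/(M-q)\le1/2$, and a fall is fatal. Hence
$$\mathbb P_0(\mathsf L)\ge\tfrac12-q2^n/M\ge\tfrac12-2^{-12}.$$

**Step 2: $W$ rarely contains the key.** Consider the tokens $\rho_w(y_l)$, for $l\le q$ and $w\in\{0,1\}^{n-1}$. Any two of them coincide with probability $1/M$. This is clear for different $l$. For the same $l$, look at the last position where the two words differ: two independent uniform permutations are applied there, followed by a common bijection.

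All these tokens are therefore distinct, except with probability $q^24^n/(8M)=2^{-11}$. When they are, each query adds at most two words to $W$. Since $\theta$ is independent of $W$,
$$\mathbb P_0(\theta\in W)\le2q/2^n+2^{-11}=\tfrac18+2^{-11}.$$

**Step 3: change of measure.** Fix $(\theta,\rho)$ and a transcript in which no compared word equals $\theta$. Its probability under $\mathbb P$ is its probability under $\mathbb P_0$ multiplied by
$$Z=4^d\prod_{l\le d}\mathbf 1\{\rho_\theta(y_l)\in X^+\}.$$
Thus $\mathbb P(\mathsf L)\ge\mathbb E_0[Z\,\mathbf 1\{\mathsf L,\ \theta\notin W\}]$.

Under $\mathbb P_0$, condition on $\theta$, on the transcript, and on the permutations of the first $n-1$ steps. This determines $\mathsf L$ and $W$, and leaves $\rho_{n,\theta_n}$ uniform among the permutations that agree with the revealed edges.

If $\theta\notin W$, the last edges of $y_1,\dots,y_d$ along $\theta$ are unrevealed. Reveal the distinct ones in turn. At most $q$ endpoints are ever known, because each draw was itself a query. So each new endpoint lies in $X^+$ with conditional probability at least $1/4-q/M$. The conditional expectation of $Z$ is then at least $(1-4q/M)^q\ge1-2^{-14}$. With Steps 1 and 2,
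$$\mathbb P(\mathsf L)\ge\tfrac38-2^{-11}-2^{-12}-2^{-14}.$$

**Step 4: imposing (2).** For $u\ne\theta$, the permutation $\rho_u\rho_\theta^{-1}$ is uniform, since one of its independent uniform factors appears exactly once. The fraction of $X^+$ that it maps into $X^+$ is a scaled hypergeometric variable, with mean $1/4$ and variance at most $3/(4M)$. By Chebyshev's inequality and a union bound, (2) fails with probability at most $12\cdot2^n/M\le12\cdot2^{-12}$.

Hence, in some MDP of the family, the run loses with probability at least $3/8-2^{-8}>1/3$. The optimal policy always wins, and a win is worth $\gamma^NV_{\max}$. ∎

## Appendix C: Proof of Theorem 3 and Remark 3

**Theorem 3.** Use construction (ii) with $S=mn+1$ and flags $0,\dots,m'$. Delete stage 0 and the exit lane, and start in stage 1.

Section B.3 applies with $m'$ in place of $m$. The parts of B.4 on the recovery lane, and on the main lane after stage 0, only need one unused flag. They prove closure at order $m'$.

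In B.5, only Step 1 changes. Condition on the members and on the index sequence of the returned schedule. If some walk window is played by silent members only, its token is uniform under $\mathbb P_0$, and the process falls there with probability $3/4$. Otherwise, one of the $m$ members is the first flagged member in $n+1$ stages. Unless the process has already fallen, that member submits a word and falls. So $\mathbb P_0(\mathsf L)\ge3/4$, and Steps 2 to 4 are unchanged. ∎

**Remark 3(i).** The optimal value equals $\gamma^{N-t}V_{\max}$ at every state of time $t\le N-n$, and there are no tokens afterwards. It therefore depends only on the key; call it $v^\theta$. Let $\mathcal F$ consist of the functions that agree, on the states of each time, with some $v^u$, where $u$ may depend on the time. Only $n-1$ times offer a choice, so $|\mathcal F|\le2^{n^2}$.

Let $f\in\mathcal F$. At times $t<N-n$, at time $N-1$ and at the absorbing states, $Tf=v^\theta$. At the remaining times the transitions do not depend on $(\theta,\rho)$, so $Tf=v^u$ at time $t$ whenever $f=v^u$ at time $t+1$. Hence $T\mathcal F\subseteq\mathcal F$. The space $\mathcal F$ is the same for the whole family, so giving it to the algorithm changes nothing in B.5. ∎

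**Remark 3(ii).** Fix $0<\eta\le2^{-n}$. At every non-absorbing state $s$, let each action other than $\pi_\theta(s)$ lead to LOSE with probability $\eta$, and act as before otherwise. The values of $\pi_\theta$ are unchanged. Its action becomes the only optimal one at every non-absorbing state of positive value, so all optimal policies generate the same trajectories from $\mu$.

Every action value of every schedule decreases by an amount between $0$ and $N\eta V_{\max}$. So $g$ remains greedy up to $N\eta V_{\max}$ at every state. Replacing $\nu$ by its average with the point mass at LOSE at most doubles the bounds of B.3. Finally, the probability of $\mathsf L$ changes by at most $q\eta\le1/16$, and $1/3-1/16>1/4$. ∎
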